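# Worst-Case Teachers for Ranking Transfer: A Near-Linear Bound in the Dimension Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2026) train a student to reproduce the dissimilarity rankings of a teacher, and they leave open how well this can be done at a given student capacity. We study this question in the worst case over teachers, for finite transfer sets and Euclidean or cosine features.

For all $m\le D$, we construct a $D$-dimensional teacher for which every $m$-dimensional student orders a uniformly random triplet correctly with probability at most $\frac12+O\big(\frac mD\log^6\frac{2D}m\big)$. The previous bound for triplets was $\frac12+O(\sqrt{m/D})$. The same teacher keeps the hard-rank loss of every tie-free student equally close to its chance value. Conversely, every tie-free teacher has a one-dimensional Euclidean student with accuracy $\frac12+\Omega(1/D)$. It follows that no power law in $m$ and $D$ improves on $m/D$.

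For perception coherence itself we prove a weaker bound that still passes the square root. A second teacher holds every tie-free $m$-dimensional student within $O((m/D)^{0.508})$ of the chance level $2/3$.

## 1 Introduction

**Ranking transfer and student capacity.** In the distillation method of Nguyen et al. (2026), each input serves as a reference point, and the other inputs are ranked by their dissimilarity to it. The student is trained with a squared loss on these ranks. Agreement with the teacher is measured by the *perception coherence level*. Their order-preservation theorems assume a coherence level $\alpha$ and bound probabilities of error by multiples of $1-\alpha$. They do not say which levels a small student can reach, and Section 7 of their paper poses the dependence on capacity as an open question. We measure capacity by feature dimension: $D$ for the teacher and $m$ for the student.

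**The square-root benchmark.** Two recent results suggest that a student's advantage over chance should be of order $\sqrt{m/D}$. Random projections of isotropic Gaussian data attain this order (Sao, 2026). In the other direction, Arvanitakis et al. (2026a) construct sparse sets of triplets, realizable in dimension $D$, on which no embedding exceeds this order. We show that the worst case is almost quadratically smaller. This holds even when the three points of a triplet are drawn independently, as they are in the framework of perception coherence.

**An overview of the construction.** A complex polynomial of degree about $n$ can have a phase that oscillates at frequency $n$ in any direction of the plane. It can therefore produce nearly uncorrelated signs at $n^2$ points with about $n$ coefficients. A single plane wave has a short description, which a student might store. We prevent this by adding an independent plane wave on every cell of a quadtree. Phases add when functions are multiplied, and degrees only add, so each level costs about $n$ dimensions. Finally, we make the resulting signs decide almost all triplet comparisons of one set of unit vectors.

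Our contributions, all for finite transfer sets, are the following.

- For each $m\le D$, we give a teacher that limits the triplet advantage of all $m$-dimensional students to $O(\frac mD\log^6\frac{2D}m)$. For tie-free students, the same bound holds for the gain in hard-rank loss (Theorem 4.1).
- We show that one Euclidean dimension gains $\Omega(1/D)$ against every tie-free teacher (Theorem 4.2). The worst-case advantage is therefore $D^{-1+o(1)}$ whenever $m=D^{o(1)}$.
- For each $m\le D$, we give a teacher whose perception coherence with every tie-free $m$-dimensional student is $\frac23+O((m/D)^{0.508})$ (Theorem 4.3). We do not claim that this exponent is sharp.

## 2 Related Work

**Dimension and triplet accuracy.** Bilu & Linial (2005) and Chatziafratis & Indyk (2024) prove dimension lower bounds for ordinal embeddings. Alon et al. (2024) determine the VC dimension of triplet comparisons, using sign-pattern counts for the upper bound. The closest result to ours is Theorem 2.1 of Arvanitakis et al. (2026a). It gives $\Theta(DN)$ triplets on $N$ points, realizable in $\mathbb R^D$, of which dimension $c\varepsilon^2D$ satisfies at most a fraction $\frac12+\varepsilon$. Theorem 4.1 replaces $\varepsilon^2$ by $\varepsilon/\log^6(2/\varepsilon)$ and uses all triplets.

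**Students that beat chance.** For isotropic Gaussian data, Sao (2026) shows that random projection has Kendall correlation $(\frac2\pi+o(1))\sqrt{m/D}$ when $m\to\infty$ and $m/D\to0$. Arvanitakis et al. (2026b, Lemma 3.2) obtain an advantage $\Omega(\alpha)$ on the line when all triplets have relative margin $\alpha\le 1$. Theorem 4.2 needs no margin. Its proof combines the rounding of Goemans & Williamson (1995) with an elementary case of the principle that perturbed identity matrices have high rank (Alon, 2009).

**Signs of low-rank matrices.** Forster (2002) showed that a sign matrix with small spectral norm has large sign-rank. Goucha & Gouveia (2021) study the analogous rank for complex phases. We need a construction in the opposite direction, and it must defeat all low-dimensional students rather than only rank-one tests.

**Borrowed techniques.** Our rational approximation follows Runge (1885). Our moment computation resembles the pairing of charges for imaginary chaos (Junnila et al., 2020). The block layout of the first teacher is that of a hierarchical matrix (Hackbusch, 1999). Prescribing distance orders by perturbing orthonormal vectors is an idea used by Bilu & Linial (2005). The second teacher uses the interpolation idea with which Alman & Williams (2017) proved that Walsh–Hadamard matrices are not rigid.

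## 3 Our construction

### 3.1 Rank agreement and other notions

The transfer set $\mathcal X$ has $N\ge3$ points and carries the uniform distribution. We write $\mathbb E$ for uniform averages over independent points, and $\mathbf E$ for expectation over a random construction. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

A *model of dimension $k$* is any map $f:\mathcal X\to\mathbb R^k$, with dissimilarity $d(x,y)=\|f(x)-f(y)\|$. Cosine dissimilarity gives the same rankings as Euclidean distance between normalized features, so cosine models are included. A model is *tie-free* if $d(x,\cdot)$ is injective for every $x$.

For a teacher $f_1$ and a student $f_2$, put
$$F_i(x,y)=\mathbb P_z\big(d_i(x,z)\le d_i(x,y)\big),\qquad \sigma_i(x,y,z)=\operatorname{sgn}\big(d_i(x,z)-d_i(x,y)\big).$$

**Definition 3.1 (Measures of agreement).** The *triplet accuracy*, the *hard-rank loss* and the *global perception coherence* are
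$$\mathrm{Acc}=\tfrac12+\tfrac12\mathbb E[\sigma_1\sigma_2],\qquad \mathcal L=\mathbb E(F_1-F_2)^2,\qquad \Phi=1-\mathbb E|F_1-F_2|.$$

Ties receive half credit in $\mathrm{Acc}$. The loss $\mathcal L$ is that of Nguyen et al. (2026, Section 3.2) before smoothing, evaluated on the whole transfer set and divided by $N$. Independent random rankings give the chance values $\frac12$, $\frac16$ and $\frac23$, up to $O(N^{-2})$.

**Remark 3.1.** For a tie-free teacher, $\mathbb E_y\sigma_1(x,y,z)=2F_1(x,z)-1-1/N$. Hence, for every function $v$,
$$\mathbb E_{y,z}\big[\sigma_1(x,y,z)(v(z)-v(y))\big]=4\operatorname{Cov}_y\big(F_1(x,y),v(y)\big).$$
If the student is also tie-free, then $F_1(x,\cdot)$ and $F_2(x,\cdot)$ have the same mean, and each has variance $(1-N^{-2})/12$. Therefore
$$\mathcal L=\frac{1-N^{-2}}6-\frac12\,\mathbb E\big[\sigma_1(x,y,z)\,(F_2(x,z)-F_2(x,y))\big].\tag{1}$$

The next lemma is standard. Its proof is the sampling argument of Dudley (1978).

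**Lemma 3.1 (A net of students).** *For $0<\varepsilon<1$, there is a family of at most $(300/\varepsilon)^{2mN}$ students of dimension $m$ with the following property. For every student of dimension $m$, some member has comparisons $\sigma_2'$ and ranks $F_2'$ satisfying $\mathbb P(\sigma_2\ne\sigma_2')\le\varepsilon$ and $\mathbb E|F_2-F_2'|\le\varepsilon$.*

*Proof.* We use the Warren–Pollack–Roy bound: for $s\ge v\ge2$, any $s$ real polynomials of degree at most two in $v$ variables have at most $(100s/v)^v$ sign patterns in $\{-1,0,1\}^s$ (Matoušek, 2002, Theorem 6.2.1).

Let $v=mN$. Take a maximal family of students whose comparisons pairwise differ on more than an $\varepsilon$ fraction of triplets, and write its size as $e^{va}$. We may assume $a\ge1$. Two members agree on $s=\lceil2va/\varepsilon\rceil$ random triplets with probability less than $e^{-2va}$. So some $s$ triplets distinguish all members, and $e^a\le300a/\varepsilon$. Since $a\le e^{a/2}$, the size bound follows.

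Maximality gives the first approximation property. The second follows from $F_2(x,y)=\mathbb P_z(\sigma_2(x,y,z)\le0)$. ∎

### 3.2 A multiscale random phase

Let $L\ge3$ and $n=4^L$. For $0\le\ell\le L$, divide $[0,n]^2$ into $4^\ell$ squares of side $w_\ell=n2^{-\ell}$. These are the *cells of level $\ell$*, and $c_Q$ denotes the center of a cell $Q$. The $n$ cells of level $L$ are the *leaves*.

Let $\delta=1/(32L)$. Let $Z$ consist of the points of $(\mathbb Z+\frac12)^2\cap[0,n]^2$ that, for every $\ell$, are at distance at least $\delta w_\ell$ from the boundaries of all cells of level $\ell$. An interval $(0,t)$ contains at most $2t$ points of $\mathbb Z+\frac12$, so each level removes at most a fraction $8\delta$ of the points. Thus $n^2/2\le|Z|\le n^2$, and each leaf contains at most $n$ points of $Z$.

**Definition 3.2 (Random phase on a cell $S$).** Draw the following variables independently.

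- For each leaf $Q\subseteq S$, an angle $\theta_Q$ uniform on $[0,2\pi]$. For the other cells, set $\theta_Q=0$.
- For each cell $Q\subseteq S$, of level $\ell$, the two coordinates of a vector $\xi_Q$. Each is a sum of two independent uniform variables on $[-2^{-\ell},2^{-\ell}]$.

For $z\in S\cap Z$, set
$$\Theta(z)=\sum_{Q:\ z\in Q\subseteq S}\big(\theta_Q+\xi_Q\cdot(z-c_Q)\big).$$

Each $\Theta(z)$ is uniform modulo $2\pi$. The construction rests on two further properties.

**Proposition 3.1 (The phase is hard to predict).** *For every $h:S\cap Z\to[-1,1]$ and all integers $j,p\ge1$,*
$$\mathbf E\Big|\sum_{z\in S\cap Z}h(z)e^{ij\Theta(z)}\Big|^{2p}\le(p!)^2(100Ln^2)^p.$$

**Proposition 3.2 (The phase needs few dimensions).** *If $S$ has level $s$, there is a nonrandom real vector space $V_S$ of functions on $S\cap Z$, of dimension at most $CL^2n4^{-s}$, with the following property. For every outcome of $\Theta$, some $g\in V_S$ satisfies*
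$$\operatorname{sgn}g(z)=\operatorname{sgn}\sin\Theta(z)\quad\text{whenever }|\sin\Theta(z)|\ge1/n.$$

The proofs are in Appendices A.2 and A.3. On the whole square, Proposition 3.1 says that a sum of about $n^2$ terms has an exponential tail at scale $n\sqrt L$. This tail allows a union bound over the net of students.

## 4 Theoretical results

Section 4.1 states the main obstruction, and Section 4.2 shows in what sense it is optimal. Section 4.3 treats the coherence level. Throughout, $D\ge2$ and $1\le m\le D$ are integers.

### 4.1 A near-linear bound on accuracy and loss

**Theorem 4.1 (Hard teachers).** *For every $m$ and $D$, there are a transfer set with at most $D^2$ points and a tie-free teacher with unit features in $\mathbb R^D$ such that every student of dimension $m$ satisfies*
$$\Big|\mathrm{Acc}-\frac12\Big|\le C\,\frac mD\log^6\frac{2D}m .$$
*If the student is tie-free, then $|\mathcal L-\frac16|$ satisfies the same bound.*

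The proof is in Appendix A. The student is an arbitrary map, so the bound holds for every architecture and training procedure. In particular, guaranteeing accuracy $\frac12+\varepsilon$ against all tie-free teachers requires $m\ge c\varepsilon D/\log^6(2/\varepsilon)$.

### 4.2 What one dimension always achieves

**Theorem 4.2 (A universal gain).** *Every tie-free teacher of dimension $D$ has tie-free Euclidean students of dimension one that achieve, respectively,*
$$\mathrm{Acc}\ge\frac12+\frac1{220(D+2)}\qquad\text{and}\qquad\mathcal L\le\frac16-\frac1{660(D+2)}.$$

The proof is in Appendix B. Placing these students on a short arc of a circle gives cosine students of dimension two with the same rankings.

Let $A(m,D)$ be the infimum, over finite transfer sets and tie-free teachers of dimension $D$, of the largest value of $\mathrm{Acc}-\frac12$ among students of dimension $m$.

**Corollary 4.1 (Optimal power law).** *We have*
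$$\frac1{220(D+2)}\le A(m,D)\le C\,\frac mD\log^6\frac{2D}m .$$
*Moreover, suppose that $A(m,D)\le C'm^aD^{-b}\log^{C'}(2D)$ for some constants $a,b,C'$ and all $m\le D$. Then $m^aD^{-b}\ge m/D$ for all $m\le D$.*

*Proof.* The two bounds are Theorems 4.2 and 4.1. Taking $m=1$ gives $b\le1$. Copying the teacher shows that $A(D,D)\ge\frac13$, which gives $a\ge b$. Hence $m^aD^{-b}\ge(m/D)^b\ge m/D$. ∎

### 4.3 Global perception coherence

The coherence level needs a different teacher. In Theorem 4.1, a student cannot predict on which side of the median a point lies, but it may predict how far from the median the point lies. The absolute value in $\Phi$ can reward this knowledge.

To include students with ties, let
$$\Phi_0(f_2)=1-\mathbb E\int_0^1|t-F_2(x,y)|\,dt .$$
This is the score of $f_2$ when the teacher's ranks are replaced by independent uniform noise. For a tie-free student, $\Phi_0(f_2)=\frac23-\frac1{6N^2}$.

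**Theorem 4.3 (Coherence below the square root).** *For every $m$ and $D$, there are a finite transfer set and a tie-free teacher with unit features in $\mathbb R^D$ such that every student of dimension $m$ satisfies*
$$|\Phi-\Phi_0(f_2)|\le C(m/D)^{0.508}.$$
*If the student is tie-free, then also $|\Phi-\frac23|\le C(m/D)^{0.508}$.*

The proof is in Appendix C. For these teachers and $m=o(D)$, a tie-free student can meet the global hypothesis of Nguyen et al. (2026, Theorem 4.4) only with $\alpha\le\frac23+o(1)$.

## 5 Scope and Practical Considerations

**Scope.** The obstructions are worst-case statements. Their teachers depend on $m$ and $D$, and we do not suggest that trained networks resemble them. The constants are large, and we have not optimized the logarithmic factor. The improvement on the square root takes effect once $D/m$ exceeds an absolute constant.

**Hard and soft ranks.** Our teachers separate many dissimilarities by extremely small gaps. The quantities in Definition 3.1 count these comparisons like any others, whereas a soft rank at fixed temperature largely ignores them. We make no claim about the soft loss.

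## 6 Discussion and Conclusion

In the worst case, a student of dimension $D^{o(1)}$ gains $D^{-1+o(1)}$ over chance in triplet accuracy, and $m/D$ is the best power-law bound valid across all dimensions. The square-root behavior of Gaussian data is therefore not a guarantee for general teachers.

**What remains open.** For intermediate dimensions such as $m=\sqrt D$, we have not shown that every tie-free teacher admits an advantage close to $m/D$. Corollary 4.1 excludes better power laws but not other kinds of improvement. For perception coherence, we pass the exponent $1/2$ but do not determine the correct exponent.

## Appendix A. Proof of Theorem 4.1

### A.1 From the random phase to a teacher

Let $\mathcal X$ be the disjoint union of $m$ copies of $Z$, each with its own cells. Then $mn^2/2\le N\le mn^2$, and two random points share a leaf with probability at most $2/n$. Fix a bijection $\iota:\mathcal X\to\{1,\dots,N\}$.

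The four children of a cell are *siblings*, and so are the $m$ cells of level zero. Order each family of siblings. A point $x$ *precedes* a cell $S$ if it lies in an earlier sibling of $S$. Each point precedes at most $m+3L\le4mL$ cells. Whenever $x$ precedes $S$, draw an independent phase $\Theta_{x,S}$ on $S$.

Suppose that two points lie in different leaves, and consider the first level that separates them. Exactly one of the points, say $x$, precedes a cell $S$ containing the other point $y$, and this cell is unique. Put
$$\Theta(x,y)=\Theta(y,x)=\Theta_{x,S}(y).$$

**Step 1: Correlation with a fixed table.** Let
$$\varphi(t)=\frac4\pi\sum_{1\le j\le n^2,\ j\text{ odd}}\frac{\sin jt}j$$
be the truncated Fourier series of $\operatorname{sgn}\sin t$. Set $a(x,y)=\varphi(\Theta(x,y))$ for points in different leaves, and $a(x,y)=0$ otherwise. For a fixed $h:\mathcal X^2\to[-1,1]$,
$$\sum_{x,y}a(x,y)h(x,y)=2\sum_{(x,S)}Y_{x,S},\qquad Y_{x,S}=\sum_{y\in S}\frac{h(x,y)+h(y,x)}2\,\varphi(\Theta_{x,S}(y)).$$
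There are at most $4mLN$ variables $Y_{x,S}$, and they are independent.

Proposition 3.1 and Minkowski's inequality give, for each integer $p\ge1$,
$$\|Y_{x,S}\|_p\le\|Y_{x,S}\|_{2p}\le\frac4\pi\sum_{j\le n^2}\frac{10pn\sqrt L}j\le Bp,\qquad B=CnL^{3/2}.$$
Since $p^p\le e^pp!$, it follows that $\mathbf E\exp(|Y_{x,S}|/(2eB))\le2$. By Markov's inequality, for every $\tau>0$, with probability at least $1-e^{-\tau}$,
$$|\mathbb E[ah]|\le4eB\,(4mLN+\tau)/N^2.\tag{2}$$

**Step 2: Fixing the phases.** Take the net of Lemma 3.1 with $\varepsilon=1/n$. To each student associate the two functions
$$T(x,y,z)=\sigma_2(x,y,z)\qquad\text{and}\qquad T(x,y,z)=F_2(x,z)-F_2(x,y).\tag{3}$$
Both take values in $[-1,1]$ and are antisymmetric in $y,z$. Define
$$h_T(x,y)=\mathbb E_z\big[\mathbf 1\{\iota(z)>\iota(y)\}\,T(x,y,z)\big].$$
The net gives at most $2(300n)^{2mN}$ such tables, and they do not depend on the phases. Apply (2) with $\tau=CmNL$. With probability at least $3/4$, all these tables satisfy
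$$|\mathbb E[ah_T]|\le CBmL/N\le CL^{5/2}/n.\tag{4}$$

For points in different leaves, put
$$\operatorname{err}(x,y)=|a(x,y)-\operatorname{sgn}\sin\Theta(x,y)|+2\cdot\mathbf 1\{|\sin\Theta(x,y)|<1/n\},$$
and put $\operatorname{err}(x,y)=0$ otherwise. The angle $\Theta(x,y)$ is uniform. The first term thus has expectation at most $1/n$ by Parseval's identity, and the second has expectation at most $2/n$. So $\mathbb E[\operatorname{err}]\le12/n$ with probability at least $3/4$. Fix phases for which this bound and (4) both hold.

**Step 3: Realizing the signs as inner products.** Choose a basis of each $V_S$. Let $g_{x,S}\in V_S$ be given by Proposition 3.2 for $\Theta_{x,S}$. Define $u_S(x)$ to be

- the vector of basis functions evaluated at $x$, if $x\in S$;
- the coefficient vector of $g_{x,S}$, if $x$ precedes $S$;
- zero otherwise.

Number the cells by distinct positive integers $\nu(S)$, with deeper cells first and siblings in their order. For $\beta>0$, set $u(x)=\bigoplus_S\beta^{\nu(S)}u_S(x)$. Its dimension is at most
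$$\sum_{s=0}^Lm4^s\cdot CL^2n4^{-s}\le CmnL^3.$$

Suppose that $x$ precedes $S$ and $y\in S$. If $u_{S'}(x)$ and $u_{S'}(y)$ are both nonzero, then $S'$ is $S$, a later sibling of $S$, or a cell of smaller level. In the last two cases $\nu(S')>\nu(S)$. Hence, as $\beta\to0$,
$$\langle u(x),u(y)\rangle=\beta^{2\nu(S)}\big(g_{x,S}(y)+o(1)\big).$$
Fix $\beta$ so small that this inner product has the sign of $\sin\Theta(x,y)$ whenever $|\sin\Theta(x,y)|\ge1/n$. Perturb the vectors slightly so that these signs are kept and no inner product vanishes. Then $s(x,y)=\operatorname{sgn}\langle u(x),u(y)\rangle$ satisfies
$$\mathbb E|s-a|\le\mathbb E[\operatorname{err}]+2/n\le14/n.\tag{5}$$

**Step 4: Turning signs into comparisons.** Add one coordinate for each of the $mn$ leaves, and let $e_x$ be the coordinate vector of the leaf of $x$. For small $\eta>0$, define the unit vectors
$$f_1(x)=\Big(\eta^{\iota(x)}u(x),\ \sqrt{1-\eta^{2\iota(x)}\|u(x)\|^2}\;e_x\Big).$$
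If $y$ and $z$ lie outside the leaf of $x$, then
$$d_1(x,z)^2-d_1(x,y)^2=2\eta^{\iota(x)}\big(\eta^{\iota(y)}\langle u(x),u(y)\rangle-\eta^{\iota(z)}\langle u(x),u(z)\rangle\big).$$
For small enough $\eta$, all such triplets with $\iota(y)<\iota(z)$ therefore satisfy $\sigma_1(x,y,z)=s(x,y)$. A small generic perturbation on the sphere keeps these strict comparisons and makes the teacher tie-free.

**Step 5: Final bound.** Let $T$ be one of the functions (3) for a student in the net. Antisymmetry, Step 4 and (5) give
$$\mathbb E[\sigma_1T]=2\,\mathbb E\big[\mathbf 1\{\iota(z)>\iota(y)\}\sigma_1T\big]=2\,\mathbb E[sh_T]+O(1/n)=2\,\mathbb E[ah_T]+O(1/n).$$
By (4), this is $O(L^{5/2}/n)$. Passing to an arbitrary student changes $\mathbb E[\sigma_1T]$ by at most $2/n$. Thus $|\mathrm{Acc}-\frac12|\le CL^{5/2}/n$. By (1), the same bound holds for $|\mathcal L-\frac16|$ when the student is tie-free.

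The teacher has dimension at most $C_0m4^LL^3$ for an absolute constant $C_0\ge1$. Take the largest $L\ge3$ for which this is at most $D$, and pad the features with zeros. Then $L\le\log(2D/m)$, $1/n\le CL^3m/D$ and $N\le D^2$, which proves the theorem. If there is no such $L$, then $D/m$ is bounded. In that case three generic unit vectors suffice, after enlarging $C$. ∎

### A.2 Proof of Proposition 3.1

**Step 1: Pairing the points.** The moment is at most
$$\sum_{z,z'\in(S\cap Z)^p}\Big|\mathbf E\exp\Big(ij\sum_{a=1}^p\big(\Theta(z_a)-\Theta(z_a')\big)\Big)\Big|.$$
Averaging over the angles $\theta_Q$ makes a term vanish unless each leaf contains equally many $z_a$ and $z'_a$. The terms are invariant under permutations of $z'$. At the cost of a factor $p!$, we may therefore assume that $z_a$ and $z_a'$ lie in the same leaf $\Lambda_a$ for every $a$.

For a cell $Q$ of level $\ell$, the characteristic function of $j\xi_Q$ at $v\in\mathbb Z^2$ is
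$$\psi_Q(v)=\operatorname{sinc}^2(2^{-\ell}jv_1)\operatorname{sinc}^2(2^{-\ell}jv_2)\in[0,1],\qquad\operatorname{sinc}t=\frac{\sin t}t .$$
The term under consideration equals $\prod_{Q\subseteq S}\psi_Q\big(\sum_{a:\Lambda_a\subseteq Q}(z_a-z'_a)\big)$. Moreover,
$$\sum_{v\in\mathbb Z^2}\psi_Q(v)\le\Big(1+2\sum_{k\ge1}\min(1,4^\ell/k^2)\Big)^2\le25\cdot4^\ell.\tag{6}$$

**Step 2: Summing within fixed leaves.** Fix $\Lambda_1,\dots,\Lambda_p$. Call $a$ *new* if $\Lambda_a$ differs from $\Lambda_1,\dots,\Lambda_{a-1}$. For new $a$, let $Q_a$ be the largest cell with $\Lambda_a\subseteq Q_a\subseteq S$ that contains none of these earlier leaves, and let $\ell_a$ be its level. For the other indices put $\ell_a=L$.

The cells $Q_a$ are distinct. Keep only their factors in the product, and sum over the pairs $(z_a,z'_a)$ in the order $a=1,\dots,p$. The pair with index $a$ does not occur in the factor of any $Q_b$ with $b>a$.

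If $a$ is new, there are at most $n$ choices of $z_a'$, and (6) bounds the sum over $z_a$. The contribution is at most $25n4^{\ell_a}$, uniformly in the later pairs. If $a$ is not new, its pair occurs in no remaining factor and contributes at most $n^2=n4^{\ell_a}$. The total for these leaves is thus at most $\prod_a25n4^{\ell_a}$.

**Step 3: Summing over the leaves.** Fix $\Lambda_1,\dots,\Lambda_{a-1}$ and consider $\sum_{\Lambda_a}4^{\ell_a}$. A cell of level $\ell$ contains $n4^{-\ell}$ leaves, so each possible $Q_a$ contributes at most $n$.

For $a=1$, the only possibility is $Q_1=S$. For new $a>1$, the cell $Q_a$ is a sibling, inside $S$, of a cell containing an earlier leaf. This leaves at most $3L(a-1)$ possibilities. Repeated leaves contribute at most $(a-1)n$. Hence
$$\sum_{\Lambda_a}4^{\ell_a}\le4Lan .$$
Since $\ell_a$ depends only on $\Lambda_1,\dots,\Lambda_a$, we can sum over $\Lambda_p,\dots,\Lambda_1$ in turn. The moment is at most $p!\,(25n)^p\,(4Ln)^p\,p!$, as claimed. ∎

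### A.3 Proof of Proposition 3.2

Identify $\mathbb R^2$ with $\mathbb C$, and put
$$E_Q(z)=\exp\big(i\theta_Q+i\overline{\xi_Q}(z-c_Q)\big).$$
The product of $E_Q(z)$ over the cells with $z\in Q\subseteq S$ has argument $\Theta(z)$. We approximate the function equal to $E_Q$ on $Q$, and to $1$ elsewhere, by a rational function with a nonrandom denominator.

Fix $Q$ of level $\ell$. Write $w=w_\ell$ and $\lambda=n4^{-\ell}$. For $z\in Z$, write $t=\max(1,|z-c_Q|/w)$. Then $t=1$ on $Q$, and $|\overline{\xi_Q}(z-c_Q)|\le3\lambda t$ everywhere.

Let $\rho=\operatorname{dist}(z,\partial Q)$. We have $\rho\ge\delta w$ and $\rho\ge(t-1)w$, so $\rho\ge\delta wt/2$.

**Step 1: A rational indicator.** Let $k=160/\delta=5120L$. Divide each side of $Q$ into $k$ equal segments. List the endpoints counterclockwise as $\zeta_1,\dots,\zeta_{4k}$, with $\zeta_{4k+1}=\zeta_1$, and put
$$r(z)=\frac1{2\pi i}\sum_{\mu=1}^{4k}\frac{\zeta_{\mu+1}-\zeta_\mu}{\zeta_\mu-z}.$$
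This is a Riemann sum for the Cauchy integral that equals $\mathbf 1_Q(z)$. Since $w/k\le\rho/2$,
$$|r(z)-\mathbf 1_Q(z)|\le\frac1{2\pi}\int_{\partial Q}\frac{2w/k}{|\zeta-z|^2}\,|d\zeta|\le\frac{4w}{k\rho}\le\frac1{20t}.$$
For the middle inequality, let $b$ be arclength along a side, measured from the point of that side nearest to $z$. Then $|\zeta-z|^2\ge\rho^2+b^2$, so the integral of $|\zeta-z|^{-2}$ over the side is at most $\pi/\rho$.

Set $M=13\lambda+6L$ and
$$\chi_Q=\frac{r^M}{r^M+(1-r)^M}.$$
This is a nonrandom quotient of polynomials of degree at most $4kM$, and its denominator has no zero on $Z$. On $Z$,
$$|\chi_Q-\mathbf 1_Q|\le2(19t)^{-M}.$$

**Step 2: Localizing the exponential.** Let $P_Q$ be the Taylor polynomial of degree $M$ of $E_Q$ at $c_Q$. Everywhere on $Z$ we have $|P_Q|\le t^Me^{3\lambda}$. On $Q$ we have $|P_Q-E_Q|\le2^{-M}e^{6\lambda}$ and $|E_Q|\ge e^{-3\lambda}$.

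Define $R_Q=1+\chi_Q(P_Q-1)$. Since $e^9<2^{13}$, we have $2^{-M}e^{9\lambda}\le n^{-3}$. On $Z\setminus Q$,
$$|R_Q-1|\le4\cdot19^{-M}e^{3\lambda}\le5n^{-3}.$$
On $Z\cap Q$, the identity $R_Q-E_Q=(P_Q-E_Q)-(1-\chi_Q)(P_Q-1)$ gives
$$|R_Q/E_Q-1|\le e^{3\lambda}\big(2^{-M}e^{6\lambda}+4\cdot19^{-M}e^{3\lambda}\big)\le5n^{-3}.$$

**Step 3: Multiplying.** Let $R=\prod_{Q\subseteq S}R_Q$, a product of at most $2n$ factors. For $z\in S\cap Z$, the value $R(z)$ is a positive multiple of $e^{i\Theta(z)}(1+\omega)$, where
$$|\omega|\le(1+5n^{-3})^{2n}-1\le20n^{-2}<1/n.$$
So $g=\operatorname{Im}R$ has the required signs.

The function $R$ is a polynomial divided by a fixed denominator. The degree of the polynomial is at most
$$\sum_{\ell=s}^L4^{\ell-s}(4k+1)(13n4^{-\ell}+6L)\le CL^2n4^{-s}.$$
Take $V_S$ to be the space of imaginary parts of all quotients with this denominator and this degree bound. ∎

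## Appendix B. Proof of Theorem 4.2

The teacher is tie-free, so $\mathbb P(d_1(x,y)=0)=1/N<\frac12$. We may therefore rescale it so that $1$ is a median of $d_1(x,y)^2$. Put
$$\psi(t)=\frac{\arccos(e^{-t})}\pi,\qquad G(x,y)=\psi\big(d_1(x,y)^2\big),\qquad\Delta=\mathbb E|G(x,z)-G(x,y)|.$$

**Step 1: The distances cannot all be nearly equal.** Let $\beta=\mathbb E\min(1,|1-d_1(x,y)^2|)$. Draw $k=2(D+2)$ independent points $x_1,\dots,x_k$. The matrix $M_{ij}=1-d_1(x_i,x_j)^2$ has unit diagonal and rank at most $D+2$.

Call $i$ *good* if $\sum_{j\ne i}\min(1,|M_{ij}|)<1$. The principal submatrix on the good indices is strictly diagonally dominant, hence invertible. So at most $k/2$ indices are good. By Markov's inequality, each index is good with probability at least $1-k\beta$. Thus $\beta\ge1/(4(D+2))$.

Next,
$$|\psi(t)-\psi(1)|\ge\frac{|e^{-t}-e^{-1}|}\pi\ge\frac{e^{-1}-e^{-2}}\pi\min(1,|t-1|)\ge0.074\min(1,|t-1|).$$
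The number $\psi(1)$ is a median of $G$, and $G$ is symmetric. Changing one argument at a time gives
$$0.074\,\beta\le\mathbb E|G-\psi(1)|\le\mathbb E|G(x,y)-G(x',y')|\le2\Delta.$$
Hence $\Delta\ge1/(110(D+2))$.

**Step 2: A random student.** Take a centered Gaussian vector indexed by $\mathcal X$ with covariance $e^{-d_1(x,y)^2}$, which is a positive semidefinite kernel. Let $g(x)$ be the sign of its coordinate at $x$, and put $I(x,y)=\mathbf 1\{g(x)\ne g(y)\}$. Then $\mathbf EI(x,y)=G(x,y)$. Since $\psi$ is increasing,
$$\mathbf E\,\mathbb E\big[\sigma_1(x,y,z)(I(x,z)-I(x,y))\big]=\Delta.\tag{7}$$

Set $f_2(x)=g(x)+V_x$, where the $V_x$ are independent and uniform on $[0,\frac12]$. This student is almost surely tie-free. It has two clusters, and every distance within a cluster is smaller than every distance between them.

**Step 3: Accuracy.** For every triplet,
$$\mathbf E[\sigma_1\sigma_2\mid g]\ge\sigma_1\cdot(I(x,z)-I(x,y)).$$
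Indeed, equality holds if $g(y)\ne g(z)$ or $y=z$. If $g(y)=g(z)$ and neither point is $x$, both sides vanish by exchangeability. If exactly one of $y,z$ is $x$, the left side is $1$. By (7), $\mathbf E\,\mathrm{Acc}\ge\frac12+\Delta/2$.

**Step 4: Loss.** Let $p$ be the size of the cluster of $x$. The point $x$ has rank one, and the other points are exchangeable within each cluster. Therefore
$$\mathbf E[NF_2(x,y)\mid g]=\frac{p+2}2+\frac{N-1}2I(x,y)-\frac p2\mathbf 1\{y=x\}.$$
Also $\sigma_1(x,y,z)(\mathbf 1\{y=x\}-\mathbf 1\{z=x\})\ge0$. Equations (1) and (7) now give
$$\mathbf E\mathcal L\le\frac16-\frac{N-1}{4N}\Delta\le\frac16-\frac\Delta6.$$
For each of the two measures, some outcome does at least as well as the expectation. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 The second teacher

Let $k$ be a positive multiple of $200$. Let $\Omega$ be the set of vectors in $\{0,1\}^k$ with exactly $k/2$ ones, and put
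$$\gamma=2^{k/2}/|\Omega|\le(k+1)2^{-k/2},\qquad\kappa=4k\gamma.$$
Note that $2^{-k}\le1/|\Omega|\le\gamma^2$.

Lemma C.1 below provides a random multilinear polynomial $W$ of degree at most $0.39k$. Its values on $\Omega$ have a common continuous distribution function $G$.

Let $v(b)$ be the vector of all multilinear monomials of degree at most $0.39k$, evaluated at $b\in\Omega$. Its norm does not depend on $b$. Its dimension is at most $2^{H(0.39)k}\le2^{0.965k}$, where $H$ is the binary entropy function.

Let $K=m2^k$ and $\mathcal X=\{1,\dots,K\}\times\Omega$. We call the first coordinate of a point its *group*. For each $x$ in group $i$ and each $j>i$, draw an independent copy $W_{x,j}=\langle c_{x,j},v(\cdot)\rangle$ of $W$. For $y=(j,b)$, put
$$U(x,y)=U(y,x)=G(W_{x,j}(b)).$$
Each of these variables is uniform on $[0,1]$. Within a group, put $U=0$.

**Step 1: The features.** Use $K$ blocks of coordinates. Give $x=(i,a)$ the vector $v(a)$ in block $i$, the vector $-\eta c_{x,j}$ in each block $j>i$, and zero in the other blocks. Normalize to obtain $f_1(x)$. The dimension is at most $m2^{1.965k}$.

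For $y=(j,b)$ with $j>i$, as $\eta\to0$,
$$\langle f_1(x),f_1(y)\rangle=-\eta\,W_{x,j}(b)/\|v(b)\|^2+O(\eta^2).$$
Choose $\eta>0$ small, and then remove ties by a small perturbation on the sphere. For all $y,z$ outside the group of $x$, we obtain
$$U(x,y)<U(x,z)\ \Longrightarrow\ d_1(x,y)<d_1(x,z).\tag{8}$$

**Step 2: The ranks are close to $U$.** Fix $x$, and let $\widehat G_x(t)=\mathbb P_y(U(x,y)\le t)$. Sort the values $U(x,y)$, breaking ties arbitrarily, and let $\pi(y)$ be the position of $y$.

If $x,y,z$ lie in three different groups, then $U(x,y)$ and $U(x,z)$ are independent, hence almost surely distinct. By (8), $|F_1(x,y)-\pi(y)/N|\le2/K$ for every $y$ outside the group of $x$. The area between $\widehat G_x$ and the diagonal can be integrated along either axis. Therefore
$$\mathbb E_y|F_1(x,y)-U(x,y)|\le\int_0^1|\widehat G_x(t)-t|\,dt+\frac4K.$$

The group of $x$ contributes $1/K$ to $\widehat G_x(t)$. Each later group contributes a term with mean $t/K$ and variance at most $\kappa^2/K^2$, by Lemma C.1. Each point of an earlier group contributes a term with mean $t/N$ and variance at most $1/N^2$. All these terms are independent, so
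$$\mathbf E|\widehat G_x(t)-t|\le\frac1K+\sqrt{\frac{\kappa^2}K+\frac1N}\le3\kappa^2.$$
By Markov's inequality, with probability at least $3/4$,
$$\mathbb E|F_1-U|\le C\kappa^2.\tag{9}$$

**Step 3: No student predicts $U$.** Fix a student in the net of Lemma 3.1 with $\varepsilon=2^{-k}$. For each $x$ and each later group $j$, let $Y_{x,j}$ be the average, over $y$ in group $j$, of
$$|U(x,y)-F_2(x,y)|+|U(x,y)-F_2(y,x)|.$$
These are at most $NK$ independent variables with values in $[0,2]$.

For $u,u'\in[0,1]$, we have
$$|u-u'|=\int_0^1\Big(\mathbf 1\{u'\le t\}+\big(1-2\cdot\mathbf 1\{u'\le t\}\big)\mathbf 1\{u\le t\}\Big)dt.$$
Lemma C.1 and Minkowski's inequality thus bound the standard deviation of $Y_{x,j}$ by $2\kappa$.

Put $\overline Y=(NK)^{-1}\sum_{x,j}Y_{x,j}$. Pairs within a group have total mass $1/K$. So $\overline Y$ is within $1/K$ of $\mathbb E|U-F_2|$, and $\mathbf E\overline Y$ is within $1/K$ of $1-\Phi_0(f_2)$. By Bernstein's inequality, with probability at least $1-2e^{-\tau}$,
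$$|\overline Y-\mathbf E\overline Y|\le C\Big(\kappa\sqrt{\frac\tau{NK}}+\frac\tau{NK}\Big).$$
Take $\tau=CmNk$, so that $\tau/(NK)=Ck2^{-k}\le C\kappa^2$. With probability at least $3/4$, every student in the net then satisfies
$$\big|\,\mathbb E|U-F_2|-(1-\Phi_0(f_2))\,\big|\le C\kappa^2.\tag{10}$$

**Step 4: Final bound.** Fix an outcome satisfying (9) and (10). Passing from the net to an arbitrary student changes each of $\Phi$ and $\Phi_0$ by at most $2^{-k}$. Hence every student of dimension $m$ satisfies
$$|\Phi-\Phi_0(f_2)|\le C\kappa^2\le Ck^42^{-k}.$$
For tie-free students we may replace $\Phi_0(f_2)$ by $\frac23$, since $N\ge2^k$.

Take the largest positive multiple $k$ of $200$ with $m2^{1.965k}\le D$, and pad the features with zeros. Since $1/1.965>0.508$, the bound is at most $C(m/D)^{0.508}$. If there is no such $k$, then $D/m$ is bounded, and three generic unit vectors suffice. ∎

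### C.2 Technical lemma

**Lemma C.1.** *There is a random multilinear polynomial $W$ of degree at most $0.39k$ with the following properties.*

1. *All the variables $W(b)$, $b\in\Omega$, have the same continuous distribution function $G$.*
2. *For all $t\in[0,1]$ and $h:\Omega\to[-1,1]$, the variable $Y=\mathbb E_b[h(b)\mathbf 1\{G(W(b))\le t\}]$ has standard deviation at most $\kappa$.*

*Proof.* **Step 1: Interpolating parity.** Let $q$ be the univariate polynomial of degree at most $0.39k$ with $q(j)=(-1)^j$ for all integers $j\in[0.055k,0.445k]$.

For a fixed $a\in\Omega$, exactly $\binom{k/2}j^2$ vectors $b\in\Omega$ have $a\cdot b=j$. Since $H(0.11)=0.49991\ldots<\frac12$, the fraction of $b$ with $q(a\cdot b)\ne(-1)^{a\cdot b}$ is at most
$$\frac2{|\Omega|}\Big(\sum_{j<0.055k}\binom{k/2}j\Big)^2\le\frac{2\cdot2^{H(0.11)k}}{|\Omega|}\le2\gamma.\tag{11}$$

**Step 2: The polynomial.** Draw $a_1,\dots,a_k\in\Omega$, signs $\epsilon_1,\dots,\epsilon_k$ and $V\in[-1,1]$, all independent and uniform. Define
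$$W(b)=\sum_{i=1}^k2^{-i}\epsilon_i\,q(a_i\cdot b)+2^{-k}V,$$
reduced to a multilinear polynomial on $\{0,1\}^k$. Permutations of coordinates act transitively on $\Omega$, so the law of $W(b)$ does not depend on $b$. The term $V$ makes this law continuous. This proves the first property.

Let $W^0$ be defined like $W$, with $(-1)^{a_i\cdot b}$ in place of $q(a_i\cdot b)$. Each $W^0(b)$ is uniform on $[-1,1]$.

The event $G(W(b))\le t$ has the form $W(b)\le t'$ for some $t'\in[-\infty,\infty]$. Put $Y^0=\mathbb E_b[h(b)\mathbf 1\{W^0(b)\le t'\}]$. By (11), $|Y-Y^0|\le2k\gamma$ for every outcome.

**Step 3: The variance.** We apply the Efron–Stein inequality to $Y^0$. Condition on all variables except $(\epsilon_i,a_i)$. Any function of a sign is affine in that sign, so $Y^0$ equals a constant plus $\epsilon_i\,\mathbb E_b[h'(b)(-1)^{a_i\cdot b}]$ for some $h'$ with $|h'|\le1$. By Parseval's identity on the cube, the conditional variance is at most
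$$\frac1{|\Omega|^3}\sum_{a\in\{0,1\}^k}\Big(\sum_{b\in\Omega}h'(b)(-1)^{a\cdot b}\Big)^2\le\frac{2^k}{|\Omega|^2}=\gamma^2.$$

Resampling $V$ changes $Y^0$ by at most the fraction of $b$ with $|W^0(b)-t'|\le2^{1-k}$. This fraction lies in $[0,1]$ and has mean at most $2^{1-k}$. The Efron–Stein term of $V$ is therefore at most $2^{-k}\le\gamma^2$.

Thus $\operatorname{Var}Y^0\le(k+1)\gamma^2$, and the standard deviation of $Y$ is at most $(\sqrt{k+1}+2k)\gamma\le\kappa$. ∎
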